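# Finite Logical Explanations for Mean Aggregation Graph Neural Networks: One Rule or None

Claude

*Autonomous unpublished manuscript*

## Abstract

Sound logical rules can explain the predictions of a graph neural network (GNN). For GNNs with mean aggregation and non-negative weights (MAGNNs), Morris and Horrocks explain each prediction by a first-order rule, and show that finitely many such rules need not cover all predictions. We determine how much is gained by letting rules count. Our rules may apply arbitrary predicates to counts, and may form sums, products and maxima; this suffices for every sum- or max-GNN with piecewise polynomial activations. A MAGNN with two layers of width one still has no equivalent finite program. On constants with $m$ neighbours it needs a predicate of arity $2m$ or a term of degree $m$, and both bounds are exact. More generally, we construct one rule from the parameters of any MAGNN, and prove that either this rule is equivalent to the model or no finite program is. For rational ReLU models, it is decidable which case holds.

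## 1 Introduction

GNNs are a common tool for predicting the missing facts of a knowledge graph, but their weights say little about why a fact was predicted. One remedy is to describe a model by *sound* rules, which derive only facts that the model predicts. The best outcome is a finite set of sound rules that accounts for every prediction, that is, an equivalent finite program.

For sum and max aggregation, this outcome is often attainable. Tena Cucala et al. [19] obtain equivalent Datalog programs when the weights are non-negative, and logics with linear arithmetic capture several classes of sum-GNNs [3, 14].

Morris and Horrocks [12] study mean aggregation with non-negative weights (MAGNNs). They prove that every sound rule in the monotonic description logic ELUQ is subsumed by sound rules of a simple form, which we call *flat*. They also give each prediction a sound rule of first-order logic (FOL) that describes the neighbourhood of the constant concerned. Together, these explanations form an equivalent but infinite program. A finite FOL program need not exist, since one layer can test a majority.

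However, majority is a weak obstacle, as a single ratio quantifier [17] expresses it. This leaves open whether a rule language that can count would provide finite programs for MAGNNs, and if not for all of them, then for which.

**Our Contribution.** We answer this question for a logic $\mathcal L_\#$ that extends FOL with all unary generalised quantifiers and with real-valued sums, products and maxima.

First, we show that thresholding a mean of means is not expressible in $\mathcal L_\#$. We determine exactly the arity or degree that a rule needs on constants with $m$ neighbours (Theorem 1).

Second, we classify all MAGNNs, with arbitrary real parameters and continuous monotonic activations. Each has a *canonical rule* that derives all of its predictions. The model has an equivalent finite $\mathcal L_\#$-program if and only if this one rule is sound (Theorem 4).

As a consequence, consider a model with at least two layers, positive weights and strictly increasing activations. For all but finitely many thresholds, either the flat rules of [12] are already complete, or no finite sound $\mathcal L_\#$-program is (Corollary 5).

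## 2 Background

**Datasets and Graphs.** We fix unary predicates $U_1,\dots,U_\delta$ and finitely many binary predicates. A dataset is a finite set of facts over them, viewed as a labelled directed graph on its constants. The $P$-neighbours of $a$ form the set $N_P(a)=\{b\mid P(a,b)\in D\}$. For convenience we allow constants that occur in no fact. Giving such a constant an incoming edge affects neither the model nor the canonical rule at that constant, and our lower bounds use no such constants.

**Graph Neural Networks.** We follow [12]. The vector $\mathbf v^a_0\in\{0,1\}^\delta$ records the unary facts about $a$. For $1\le\ell\le L$, a MAGNN $\mathcal M$ computes

$$
\mathbf v^a_\ell=\sigma_\ell\Big(\mathbf b_\ell+\mathbf A_\ell\mathbf v^a_{\ell-1}+\sum_P\mathbf B^P_\ell\operatorname*{mean}_{b\in N_P(a)}\mathbf v^b_{\ell-1}\Big).\tag{1}
$$

The matrices have non-negative real entries, each $\sigma_\ell:\mathbb R\to[0,\infty)$ is continuous and non-decreasing, and an empty mean is $0$. The model predicts $U_i(a)$ if $\mathbf v^a_L[i]\ge t$, for a threshold $t$.

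Head predicates can be treated separately, so we fix one, $A=U_o$, and write $f(a)=\mathbf v^a_L[o]$. We say that $\mathcal M$ *accepts* $a$ if $f(a)\ge t$.

**Rules with Counting.** The terms $s$ and formulas $\varphi$ of $\mathcal L_\#$ are

$$
\begin{aligned}
s&::=c\mid[\varphi]\mid s+s\mid s\cdot s\mid\textstyle\sum_y s\mid\max_y s,\\
\varphi&::=U(x)\mid P(x,y)\mid x=y\mid\neg\varphi\mid\varphi\wedge\varphi\mid\exists y\,\varphi\mid s\ge0\mid Q(\#y.\varphi_1,\dots,\#y.\varphi_r).
\end{aligned}
$$

Here $c\in\mathbb R$, the term $[\varphi]\in\{0,1\}$ is a truth value, and $\#y.\varphi$ counts the constants $y$ that satisfy $\varphi$. The predicate $Q\subseteq\mathbb N_0^r$ is arbitrary and need not be computable. Variables range over all constants of the dataset, and subexpressions may have any number of free variables.

The *arity* of a formula is the largest $r$ that it uses. Its *degree* is the largest degree of a term occurring in it. The terms $c$ and $[\varphi]$ have degree $0$, addition takes the larger degree, multiplication adds degrees, $\sum_y$ adds one, and $\max_y$ leaves the degree unchanged.

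This logic contains the rule languages of [12], ratio modal logic [17], and modal logics with linear or polynomial counting constraints [14, 16]. It can also compare counts taken at different constants. For example, it can state that two neighbours have the same fraction of $U$-neighbours, or that most paths of length two from $x$ end in $U$.

**Soundness and Equivalence.** A rule has the form $\varphi(x)\to A(x)$, or $C\sqsubseteq A$ in description logic notation. It is *flat* if its body is a conjunction of concepts $U_i$ and $\exists P.\top$. A program is a set of rules, each applied once. It is *sound* for $\mathcal M$ if, on every dataset, it derives $A(a)$ only for accepted $a$. It is *complete* if it derives $A(a)$ for every accepted $a$, and *equivalent* to $\mathcal M$ if it is both. By taking the disjunction of the bodies, we may regard a finite $\mathcal L_\#$-program as one rule.

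## 3 Equivalent Finite Programs

We begin with an example. Take one unary predicate $U$ and one binary predicate $P$. Let $\mathcal M_2$ have two layers of width one, with $\mathbf A_\ell=0$, $\mathbf b_\ell=0$, $\mathbf B^P_\ell=1$, ReLU activations, and $t=1/2$. Its output at $a$ is the average, over the neighbours $b$ of $a$, of the fraction of neighbours of $b$ that satisfy $U$.

**Theorem 1.** *Let $m\ge2$. Some $\mathcal L_\#$-rule of arity at most $r$ and degree at most $K$ agrees with $\mathcal M_2$ on all constants with exactly $m$ neighbours if and only if $r\ge2m$ or $K\ge m$. In particular, no finite $\mathcal L_\#$-program is equivalent to $\mathcal M_2$.*

The explanatory rule of [12] records two counts for each of the $m$ neighbours. By Theorem 1, a finite program must either pass $2m$ counts to a single predicate or multiply $m$ counts together.

*Proof sketch.* The full proof is in Appendix A.2. On trees described by $2m$ counts, a rule performs finitely many tests. Polynomial tests of degree below $m$ are constant near a suitable point of the decision boundary. Each test of arity below $2m$ is unchanged along some direction that crosses the boundary. A Ramsey argument then gives two trees on opposite sides that no test separates. ∎

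### 3.1 The Canonical Rule

The *state* $h(a)=(\mathbf v^a_0,\dots,\mathbf v^a_L)$ lists all features of $a$, with $h(a)[\ell,i]=\mathbf v^a_\ell[i]$. Applying (1) layer by layer gives

$$
h(a)=G\big(\mathbf v_0^a,(m_P(a))_P\big),\qquad m_P(a)=\operatorname*{mean}_{b\in N_P(a)}h(b),
$$

for a map $G$ that is defined, continuous and non-decreasing on all real arguments.

The *flat type* $\tau(a)$ is the set of concepts $U_i$ and $\exists P.\top$ that $a$ satisfies. A constant is *full* if it satisfies every $U_i$ and is its own only $P$-neighbour for every $P$; we write $h^*$ for its state. A constant is *saturated* if all of its neighbours are full. Saturated constants of flat type $\tau$ share a state $h^\tau$.

If each neighbour of $a$ were replaced by a saturated constant of the same flat type, then $a$ would have the state

$$
\hat h(a)=G\big(\mathbf v_0^a,(\hat m_P(a))_P\big),\qquad \hat m_P(a)=\operatorname*{mean}_{b\in N_P(a)}h^{\tau(b)}.
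$$

We write $\hat f(a)=\hat h(a)[L,o]$. Induction on the layers gives $0\le h(a)\le h^*$ for every $a$. Monotonicity of $G$ then gives $h(a)\le h^{\tau(a)}$. Applying this to the neighbours of $a$, we obtain

$$
h(a)\le\hat h(a)\le h^{\tau(a)}\le h^*.\tag{2}
$$

The *profile* of $a$ consists of $\tau(a)$ and, for each $P$ and $\tau$, the fraction of $P$-neighbours of $a$ that have flat type $\tau$. It determines $\hat h(a)$. A *profile concept* is any property that depends only on the profile. Every profile concept is expressible in $\mathcal L_\#$, using predicates $Q$.

**Definition 2.** We use two families of profile concepts.

- $S_{\ell,i}$ holds at $a$ if $\hat h(a)[\ell,i]=h^{\tau(a)}[\ell,i]$.
- For $\ell\ge1$, let $z$ be the argument of $\sigma_\ell$ in the computation of $\hat h(a)[\ell,i]$. Then $Z_{\ell,i}$ holds at $a$ if $\sigma_\ell$ is constant on $[z-\varepsilon,z]$ for some $\varepsilon>0$.

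Let $C_{0,i}=\top$, and for $\ell\ge1$ let

$$
C_{\ell,i}=Z_{\ell,i}\sqcup\Big(\mathop{\sqcap}_{j:\ \mathbf A_\ell[i,j]>0}C_{\ell-1,j}\ \ \sqcap\mathop{\sqcap}_{P,j:\ \mathbf B^P_\ell[i,j]>0}\forall P.(S_{\ell-1,j}\sqcap C_{\ell-1,j})\Big).
$$

The *canonical rule* of $\mathcal M$ is

$$
\rho_{\mathcal M}:\qquad(\hat f>t)\ \sqcup\ \big((\hat f=t)\sqcap C_{L,o}\big)\ \sqsubseteq\ A.
$$

If subconcepts are shared and each profile concept counts as one symbol, the size of $\rho_{\mathcal M}$ is linear in the number of parameters. The rule takes ratios only of flat types. All other information reaches $a$ through universal quantifiers.

**Proposition 3.** *The rule $\rho_{\mathcal M}$ is complete for $\mathcal M$.*

*Proof sketch.* The full proof is in Appendix A.3. Pad a dataset by giving every neighbour many saturated siblings of its own flat type. This can only raise the output, and $\rho_{\mathcal M}$ fires exactly when enough padding leads to acceptance. ∎

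### 3.2 Which MAGNNs Have Equivalent Finite Programs

Our main result is that no other finite program needs to be considered.

**Theorem 4.** *For every MAGNN $\mathcal M$, the following are equivalent:*

1. *Some finite $\mathcal L_\#$-program is equivalent to $\mathcal M$.*
2. *The rule $\rho_{\mathcal M}$ is sound for $\mathcal M$.*
3. *The rule $\rho_{\mathcal M}$ is equivalent to $\mathcal M$.*

For example, in $\mathcal M_2$ the value $\hat f(a)$ is the fraction of neighbours of $a$ that have a neighbour themselves. The canonical rule therefore fires at $a$ in $\{P(a,b),P(b,c)\}$, although $f(a)=0$. These two facts certify that every finite sound program misses a prediction. If we raise the threshold to $1$, the canonical rule simplifies to

$$
\exists P.\top\sqcap\forall P.(\exists P.\top\sqcap\forall P.U)\sqsubseteq U,
$$

which is sound.

*Proof sketch.* The full proof is in Appendix A.4. If $\rho_{\mathcal M}$ is unsound, then in some dataset padding a single constant $u$ changes the prediction. We replace $u$ by many constants whose states lie on a curve from $h(u)$ to $h^{\tau(u)}$. The model then thresholds a function of their weighted mean.

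Monotonicity makes the decision boundary a Lipschitz graph, so it has a tangent plane somewhere, even if the activations are not smooth. Each test of a rule overlooks either a transfer of weight between two constants or a move of one constant along the curve. Both changes cross the tangent plane, and the Ramsey argument applies again. ∎

### 3.3 Consequences for Rule Extraction

To *balance* a profile is to give, for each $P$, equal fractions to all flat types that occur among the $P$-neighbours. A profile concept evaluated on the balanced profile depends only on $\tau(a)$ and on which flat types occur. It is therefore a concept of ALC, the fragment of ALCQ without number restrictions.

**Corollary 5.** *Let $\mathcal M$ be a MAGNN.*

1. *Suppose that $\mathcal M$ accepts the same constants as a GNN with sum and max aggregation, arbitrary real weights, and piecewise polynomial activations with finitely many pieces. Then $\rho_{\mathcal M}$ is sound. In particular, no such GNN is equivalent to $\mathcal M_2$, even with inverse edges and global sum or max readout.*
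2. *If $\mathcal M$ has an equivalent finite FOL program, then it is equivalent to the ALC rule obtained from $\rho_{\mathcal M}$ by evaluating every profile concept on the balanced profile.*
3. *Fix all parameters except $t$. For all but countably many $t$, an equivalent finite $\mathcal L_\#$-program exists if and only if acceptance depends only on the profile.*
4. *Suppose that $L\ge2$, all matrix entries are positive, all activations are strictly increasing, and $t$ is none of the finitely many values $h^\tau[L,o]$. Then an equivalent finite $\mathcal L_\#$-program exists if and only if the sound flat rules are complete.*

The proof is in Appendix A.5. In the setting of item 4, the enumeration of flat rules in [12] finds an equivalent program whenever $\mathcal L_\#$ contains one.

The criterion of Theorem 4 is also effective, as we prove in Appendix A.6.

**Proposition 6.** *For MAGNNs with rational parameters and piecewise linear activations with finitely many rational pieces, it is decidable whether an equivalent finite $\mathcal L_\#$-program exists.*

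## 4 Discussion

**Our Contribution.** We determined when the infinite program of [12] can be made finite by letting rules count. A single explicit rule works whenever any finite $\mathcal L_\#$-program does, and a model of width one already lies beyond all of them. The lower bound cannot be extended to terms with division, since these express (1) directly for piecewise polynomial activations. Rules of $\mathcal L_\#$ can compare ratios, but they cannot add unboundedly many of them.

**Mean-GNN Theory.** The closest result is due to Schönherr and Lutz [17], who follow the approach of Barceló et al. [2]. They show that continuous mean-GNNs definable in monadic second-order logic (MSO) correspond to alternation-free modal logic. Every MSO-definable GNN is FOL-definable [10, Corollary 6], so for non-negative weights Theorem 4 covers strictly more models. Morris and Horrocks note that [17] does not supply the equivalent formula; Corollary 5(2) gives an explicit ALC rule for MAGNNs.

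Rosenbluth et al. [15] separate aggregation functions as approximators of real-valued functions, whereas Corollary 5(1) concerns Boolean classifiers. Our padding is a variant of the dilution argument in [12], with saturated constants in place of unlabelled ones. Our templates generalise the scaling used in [17].

**Logics with Counting.** The syntax of $\mathcal L_\#$ borrows aggregate terms from [8] and numerical predicates from [9]. Real-valued terms without division also appear in [18]. Nešetřil and Väänänen [13] and Luosto [11] used Ramsey theory to prove arity hierarchies for unary quantifiers. Lemma 8 below is the multiparty communication argument of Chandra, Furst and Lipton [4]. Describing sum aggregation by polynomials on parametrised graphs is an idea from [15]. The new steps are the canonical rule and the construction that makes these tools apply to every MAGNN for which it is unsound.

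**Limitations.** Our logic has no built-in order and no number variables, unlike the two-sorted logic that Grohe [7] uses for upper bounds. Its arbitrary predicates apply only to counts of constants, and we do not know whether the results survive if they may also apply to counts of tuples. Theorem 4 relies on non-negative weights, aggregation along one edge direction, and the classifier $\ge t$. Finally, profile concepts may be large when written out, and we have not tested the canonical rule on trained models.

## A Proofs

### A.1 Lemmas 7 and 8

A *template* is a dataset in which each constant $c$ has a positive integer *size* $|c|$. It stands for the dataset with $|c|$ copies of each $c$, in which a fact holds of copies exactly when it holds of their originals. All copies of $c$ have the same state, which can be computed in the template by weighting each neighbour by its size. We evaluate formulas at $c$ by evaluating them at any copy.

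Consider a template in which every size is either a fixed number or a non-zero linear form, with coefficients in $\mathbb N_0$, in a tuple $\mathbf z$ of integer parameters. We use two kinds of tests on $\mathbf z$.

- A *counting test* applies a predicate $Q$ to at most $r$ arguments. Each argument is a fixed integer plus the total size of a fixed set of template constants.
- A *polynomial test* asks whether $T(\mathbf z)\ge0$, for a real polynomial $T$ of degree at most $K$.

**Lemma 7.** *Let $\varphi(x)$ have arity at most $r$, degree at most $K$, and $V$ variables, and let $a$ be a template constant. There are finitely many tests whose outcomes determine whether $\varphi$ holds at $a$, for all $\mathbf z$ with entries at least $V$. If $\varphi$ is in FOL, no tests are needed.*

*Proof.* The *pattern* of a variable assignment records the original of each assigned copy, and which variables have equal values. Two assignments with the same pattern are related by an automorphism.

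A pattern can be extended to a new variable $y$ in two ways. The variable may take a given value that is already in use, which has multiplicity $1$. Or it may take an unused copy of $c$, which has multiplicity $|c|-n_c$, where $n_c<V$ copies of $c$ are in use. Which extensions have positive multiplicity does not depend on $\mathbf z$.

We prove the following by structural induction, for each pattern. There is a finite set of tests such that each vector of outcomes fixes the truth value of a given subformula. For a term $s$, it fixes a polynomial in $\mathbf z$, of degree at most that of $s$, which gives the value of $s$.

Atoms, constants, connectives, $[\varphi]$, addition and multiplication need no new tests. Neither does $\exists y$, which is a disjunction over the extensions. For $\sum_y s$, we add the polynomials of the extensions, each times its multiplicity; this raises the degree by at most one.

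For $s\ge0$, we add the test $T\ge0$ for each of the finitely many candidate polynomials $T$. For $\max_y s$, we add the tests $T-T'\ge0$ for all candidates $T,T'$ of the extensions.

For $Q(\#y.\varphi_1,\dots)$, each vector of earlier outcomes fixes which extensions satisfy each $\varphi_j$. The count $\#y.\varphi_j$ is the sum of their multiplicities, so we add one counting test for each vector of outcomes. ∎

For $\mathbf k\in\mathbb Z^J$, we write $\Sigma\mathbf k$ for the sum of its entries. The vectors $\mathbf e_j$ are unit vectors.

**Lemma 8** (after [4])**.** *For every $J\ge2$ there is an $N$ with the following property. Let $\chi_1,\dots,\chi_J:\{-N,\dots,N\}^J\to\{0,1\}$, where $\chi_j$ does not depend on coordinate $j$. Then there are $\mathbf k,\mathbf k'$ with $\Sigma\mathbf k\ge1$, $\Sigma\mathbf k'=0$, and $\chi_j(\mathbf k)=\chi_j(\mathbf k')$ for all $j$.*

*Proof.* Gallai's theorem [6] states that, for each finite $S\subseteq\mathbb Z^{J-1}$ and each number of colours, there is an $N_0$ such that every colouring of $\{1,\dots,N_0\}^{J-1}$ has a monochromatic subset $\mathbf u+dS$ with $d\ge1$ an integer. Take $S=\{\mathbf 0,-\mathbf e_1,\dots,-\mathbf e_{J-1}\}$, $2^J$ colours, and $N=JN_0$. Colour $\mathbf u$ by the values of all $\chi_j$ at $(\mathbf u,-\Sigma\mathbf u)$.

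Given a monochromatic set $\mathbf u+dS$, let $\mathbf k=(\mathbf u,d-\Sigma\mathbf u)$. The $J$ points $\mathbf k-d\mathbf e_j$ have sum $0$ and agree on all of $\chi_1,\dots,\chi_J$. Since $\chi_j(\mathbf k)=\chi_j(\mathbf k-d\mathbf e_j)$ for each $j$, any of them can serve as $\mathbf k'$. ∎

When we apply this lemma, we add constant tests if necessary so that $J\ge2$.

### A.2 Theorem 1

**Upper bounds.** Quantify $m$ distinct neighbours $x_1,\dots,x_m$. A predicate of arity $2m$ can decide acceptance from their numbers of neighbours and of $U$-neighbours. Alternatively, let

$$
s_i=\textstyle\sum_y[P(x_i,y)\wedge U(y)],\qquad s'_i=\sum_y[P(x_i,y)]+[\neg\exists y\,P(x_i,y)].
$$

Acceptance is then the inequality $2\sum_is_i\prod_{j\ne i}s'_j-m\prod_js'_j\ge0$, which has degree $m$.

**Lower bound.** Let $\varphi$ have arity at most $r<2m$ and degree at most $K<m$. Take the template with facts $P(a,b_i)$, $P(b_i,c_i)$, $P(b_i,c'_i)$ and $U(c_i)$ for $1\le i\le m$. Let $|c_i|=p_i$ and $|c'_i|=q_i$, and let all other sizes be $1$. With $\mathbf z=(p_i,q_i)_i$, the model accepts $a$ if and only if

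$$
F(\mathbf z)=\sum_i\frac{p_i}{p_i+q_i}-\frac m2\ \ge\ 0.
$$

Apply Lemma 7 and number the counting tests $1,\dots,J$. Test $j$ reads fewer than $2m$ affine forms with integer coefficients. It is therefore invariant under translation by some non-zero $\mathbf d_j\in\mathbb Z^{2m}$.

Parametrise the surface $F=0$ by $(p_i,q_i)=\xi_i(\theta_i,1-\theta_i)$, where $\xi_i>0$, $0<\theta_i<1$ and $\sum_i\theta_i=m/2$. We make two observations.

First, no non-zero polynomial $T$ of degree below $m$ vanishes on the whole surface. Write $T=\sum_\alpha T_\alpha$, where $T_\alpha$ is homogeneous of degree $\alpha_i$ in each pair $(p_i,q_i)$. On the surface, $T=\sum_\alpha\xi^\alpha T_\alpha(\theta,1-\theta)$. If $T_\alpha\ne0$, then $T_\alpha(\theta,1-\theta)$ is a non-zero polynomial in at most $m-1$ of the $\theta_i$, and any $m-1$ of them range over an open set.

Second, $\nabla F\cdot\mathbf d$ does not vanish on the whole surface for any non-zero $\mathbf d=(d_i,d'_i)_i$. Indeed, it equals $\sum_i\big(d_i(1-\theta_i)-d'_i\theta_i\big)/\xi_i$, and each $\theta_i$ ranges over an interval.

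These are rational functions of the parameters. Hence there is a rational point $\mathbf z^*$ of the surface at which every $\nabla F\cdot\mathbf d_j$ is non-zero, and so is the top homogeneous part of every non-zero test polynomial. Scale $\mathbf z^*$ to be integral. Multiply the $\mathbf d_j$ by non-zero integers so that the rational numbers $\nabla F(\mathbf z^*)\cdot\mathbf d_j$ all equal the same $\kappa>0$.

Take $N$ from Lemma 8. For an integer $R$ and $\mathbf k\in\{-N,\dots,N\}^J$, let

$$
\mathbf z(\mathbf k)=R\mathbf z^*-\mathbf d_1+2\sum_jk_j\mathbf d_j.
$$

Since $F$ is invariant under scaling, $R\,F(\mathbf z(\mathbf k))\to\kappa(2\Sigma\mathbf k-1)$ as $R\to\infty$. So for large $R$, the model accepts exactly when $\Sigma\mathbf k\ge1$, all entries are at least $V$, and every polynomial test is constant on the grid. Counting test $j$ does not depend on $k_j$. By Lemma 8, $\varphi$ takes the same value on an accepted and a rejected instance. ∎

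### A.3 Proposition 3

The value $f(a)$ and the truth of the body of $\rho_{\mathcal M}$ at $a$ are preserved by unravelling the dataset from $a$ to depth $L+2$. We may thus assume that the dataset is a tree $D$ with root $a$, in which every other constant has exactly one incoming fact.

For $n\ge2$ and a set $I$ of non-root constants, define a template $D_{I,n}$ as follows. Each non-root constant outside $I$ has size $n$. Each $c\in I$ has size $1$ and receives a saturated sibling of flat type $\tau(c)$ and size $n-1$, attached to the parent of $c$ by the same predicate as $c$. The root and the fresh full constants have size $1$.

The template $D_{\emptyset,n}$ has the same states as $D$. Let $D_n$ be the template in which $I$ contains all non-root constants, and let $D_1=D$. Write $h_n$ for states in $D_n$. In the next lemma, $\hat h$, $\hat m_P$, $N_P$ and all concepts refer to $D$.

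**Lemma 9.** *For every constant $c$ of $D$, the value $h_n(c)[\ell,i]$ is non-decreasing in $n$ and tends to $\hat h(c)[\ell,i]$. It attains this limit if and only if $c$ satisfies $C_{\ell,i}$. Consequently, $\rho_{\mathcal M}$ fires at $a$ if and only if $\mathcal M$ accepts $a$ in some $D_n$.*

*Proof.* Padding preserves flat types. The mean state of the $P$-neighbours of $c$ in $D_n$ is

$$
\hat m_P(c)-\frac1n\operatorname*{mean}_{b\in N_P(c)}\big(h^{\tau(b)}-h_n(b)\big).
$$

By (2), the differences are non-negative and bounded. Monotonicity in $n$ follows by induction from the leaves, and convergence follows from continuity of $G$.

We prove the claim about attainment by induction on $\ell$. It is trivial for $\ell=0$. For $\ell\ge1$, let $z_n$ and $z$ be the arguments of $\sigma_\ell$ for $h_n(c)[\ell,i]$ and $\hat h(c)[\ell,i]$. Then

$$
z-z_n=\sum_j\mathbf A_\ell[i,j]\big(\hat h(c)-h_n(c)\big)[\ell-1,j]+\frac1n\sum_{P,j}\mathbf B^P_\ell[i,j]\operatorname*{mean}_{b\in N_P(c)}\big(h^{\tau(b)}-h_n(b)\big)[\ell-1,j].
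$$

Every summand is non-negative, non-increasing in $n$, and tends to $0$. If $Z_{\ell,i}$ holds at $c$, the limit is therefore attained.

Otherwise $\sigma_\ell(z')<\sigma_\ell(z)$ for all $z'<z$, so the limit is attained exactly when every summand eventually vanishes. By induction, a summand with $\mathbf A_\ell[i,j]>0$ does so exactly when $c$ satisfies $C_{\ell-1,j}$. Since $h_n(b)\le\hat h(b)\le h^{\tau(b)}$, a summand with $\mathbf B^P_\ell[i,j]>0$ does so exactly when every $b\in N_P(c)$ satisfies $S_{\ell-1,j}\sqcap C_{\ell-1,j}$. This is the definition of $C_{\ell,i}$.

Finally, the output at $a$ reaches $t$ for some $n$ exactly when its limit exceeds $t$, or equals $t$ and is attained. ∎

Taking $n=1$ proves Proposition 3.

### A.4 Theorem 4

Proposition 3 gives (2)⇒(3), and (3)⇒(1) holds because $\rho_{\mathcal M}$ is an $\mathcal L_\#$-rule. Suppose that $\rho_{\mathcal M}$ is unsound, and let $\varphi(x)$ have arity at most $r$ and degree at most $K$, where $K\ge1$. We find an accepted and a rejected instance on which $\varphi$ agrees.

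**Step 1: A constant on which the prediction depends.** By Lemma 9, there are a tree $D$ and an $n\ge2$ such that the root $a$ is rejected in $D_{\emptyset,n}$ and accepted in $D_n$. Padding one constant at a time, we find $I$ and $u\notin I$ such that $a$ is rejected in $H=D_{I,n}$ and accepted in $D_{I\cup\{u\},n}$.

Let $\mathbf y_0$ be the state of $u$, which is the same in both templates. Let $\mathbf y_1=h^{\tau(u)}$ and $\Delta=\mathbf y_1-\mathbf y_0\ge0$. Let $\Phi(\mathbf y)$ be the output at $a$ in $H$ when the state of $u$ is overwritten by $\mathbf y$ and its ancestors are recomputed with $G$. The function $\Phi$ is continuous and non-decreasing, and

$$
\Phi(\mathbf y_0)<t\le\Phi(\mathbf y_1-\Delta/n).\tag{3}
$$

In particular, $\Delta\neq0$.

**Step 2: A family of templates.** For $\theta\in[0,1]$, let $\gamma(\theta)$ be the value of $G$ at $u$ when each mean $m_P(u)$ in $H$ with $\exists P.\top\in\tau(u)$ is replaced by $(1-\theta)m_P(u)+\theta h^*$. The curve $\gamma$ is continuous and non-decreasing, with $\gamma(0)=\mathbf y_0$ and $\gamma(1)=\mathbf y_1$.

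Given $m$ and parameters $(w_i,p_i,q_i)_{i\le m}$, let $W=\sum_iw_i$ and modify $H$ as follows.

- Replace $u$ by constants $u_1,\dots,u_m$ of sizes $nw_i$. Each has the unary facts of $u$ and its own copy of everything below $u$.
- Multiply the sizes of the other children of the parent of $u$ by $W$.
- Multiply the sizes of the children of $u_i$ by $q_i$.
- For each $P$ with $\exists P.\top\in\tau(u)$, give $u_i$ a fresh full $P$-neighbour. Its size is $p_i$ times the total size of the $P$-neighbours of $u$ in $H$.

With $\theta_i=p_i/(p_i+q_i)$, the state of $u_i$ is $\gamma(\theta_i)$. Hence

$$
f(a)=\Phi\Big(\sum_{i\le m}\frac{w_i}W\,\gamma(\theta_i)\Big).\tag{4}
$$

**Step 3: A tangent plane.** Let $X$ be the convex hull of the curve and $E$ its affine hull. Interiors and derivatives are taken relative to $E$. For $\mathbf y\in E$, define

$$
\psi(\mathbf y)=\sup\{s\in\mathbb R\mid\Phi(\mathbf y-s\Delta)\ge t\}.
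$$

Since $\mathbf y_0\le\gamma(\theta)\le\mathbf y_1$, points of $E$ differ only in coordinates where $\Delta$ is positive. Let $\|\mathbf y-\mathbf y'\|$ be the least $s$ with $-s\Delta\le\mathbf y-\mathbf y'\le s\Delta$; this is a norm on the directions of $E$.

By (3) and monotonicity of $\Phi$, the function $\psi$ is finite and $1$-Lipschitz in this norm. Moreover,

$$
\psi(\mathbf y+s\Delta)=\psi(\mathbf y)+s,\qquad\psi(\mathbf y)>0\Rightarrow\Phi(\mathbf y)\ge t,\qquad\psi(\mathbf y)<0\Rightarrow\Phi(\mathbf y)<t.\tag{5}
$$

From (3) and continuity of $\Phi$, we also have $\psi(\mathbf y_0)<0<\psi(\mathbf y_1)$.

For $\mathbf c$ in the interior of $X$ and $s\in[0,1]$, let $\mathbf y(\mathbf c,s)=(1-\zeta)(\mathbf y_0+s\Delta)+\zeta\mathbf c$. Here $\zeta>0$ is fixed so small that $\psi(\mathbf y(\mathbf c,0))<0<\psi(\mathbf y(\mathbf c,1))$ for all $\mathbf c$. All these points are interior to $X$, and the points $\mathbf y(\mathbf c,0)$ form a non-empty open set.

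Rademacher's theorem [5] states that a Lipschitz function on a finite-dimensional real space is differentiable almost everywhere. So $\psi$ is differentiable at some $\mathbf y(\mathbf c,0)$, and by (5) at every $\mathbf y(\mathbf c,s)$ with the same $\mathbf c$. One of these points, $\mathbf y^*$, has $\psi(\mathbf y^*)=0$.

Let $\lambda$ be the derivative of $\psi$ at $\mathbf y^*$. By (5), $\lambda(\Delta)=1$. Thus $g(\theta)=\lambda(\gamma(\theta)-\mathbf y_0)$ is continuous, with $g(0)=0$ and $g(1)=1$.

There are rationals $\beta_1,\dots,\beta_e\in(0,1)$ such that $\mathbf y^*$ is interior to the convex hull of $\gamma(\beta_1),\dots,\gamma(\beta_e)$. To see this, surround $\mathbf y^*$ by a simplex in $X$, write its vertices as finite convex combinations of points of the curve, and perturb the parameters of those points.

**Step 4: A direction for each test.** Let $m_0=\max(2^r,K)+1$ and $m=m_0+e$. Apply Lemma 7 to the template of Step 2.

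Split each test polynomial as $T=\sum_\alpha T_\alpha$, where $T_\alpha$ is homogeneous of degree $\alpha_i$ in $(p_i,q_i)$ for each $i\le m$. Call $T_\alpha\ge0$ and $-T_\alpha\ge0$ *component tests*. Number the counting tests and component tests $1,\dots,J$, and take $N$ from Lemma 8.

Put $g_i=i/(m_0+1)$ for $i\le m_0$. We assign vectors $\mu_j,\nu_j\in\mathbb Q^{m_0}$ to test $j$.

- Suppose it is a counting test. Each argument is $n\sum_{i\in B}w_i$ plus a function of $W$ and the pairs $(p_i,q_i)$, for some index set $B$. Since $m_0>2^r$, two distinct indices $i,i'\le m_0$ belong to exactly the same of these sets. Let $\mu_j=(\mathbf e_i-\mathbf e_{i'})/(g_i-g_{i'})$ and $\nu_j=0$.
- Suppose it is a component test. Since $m_0>K$, it does not mention $(p_i,q_i)$ for some $i\le m_0$. Let $\mu_j=0$ and $\nu_j=\mathbf e_i$.

For $\mathbf k\in\{-N,\dots,N\}^J$, let $\mu(\mathbf k)=\sum_jk_j\mu_j$ and $\nu(\mathbf k)=\sum_jk_j\nu_j$. Then

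$$
\sum_i\mu(\mathbf k)[i]=0,\qquad\sum_i\big(g_i\,\mu(\mathbf k)[i]+\nu(\mathbf k)[i]\big)=\Sigma\mathbf k.\tag{6}
$$

**Step 5: A grid across the decision boundary.** For a small rational $\varepsilon>0$ and $i\le m_0$, let $\omega_i(\mathbf k)=(1+\varepsilon\mu(\mathbf k)[i])/m_0$. These are positive rationals that sum to $1$. By the intermediate value theorem and continuity of $g$, we can choose rationals $\theta_i(\mathbf k)\in(0,1)$, depending on $\mathbf k$ only through $\nu(\mathbf k)[i]$, such that

$$
\big|g(\theta_i(\mathbf k))-g_i-\varepsilon\nu(\mathbf k)[i]\big|\le\varepsilon^2.
$$

Let $Y(\mathbf k)=\sum_{i\le m_0}\omega_i(\mathbf k)\gamma(\theta_i(\mathbf k))$ and $Y^\circ=\mathbf y_0+\frac1{m_0}\big(\sum_ig_i+\varepsilon/2\big)\Delta$. By (6),

$$
m_0\,\lambda\big(Y(\mathbf k)-Y^\circ\big)=\varepsilon\big(\Sigma\mathbf k-\tfrac12\big)+O(\varepsilon^2)
$$

uniformly on the finite grid. Fix $\varepsilon$ so small that the left side always has the sign of $\Sigma\mathbf k-\frac12$.

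For $0<\eta<1$, let $\mathbf y_\eta=(\mathbf y^*-\eta Y^\circ)/(1-\eta)\in E$. As $\eta\to0$, we have $\mathbf y_\eta\to\mathbf y^*$ and

$$
\psi\big(\eta Y(\mathbf k)+(1-\eta)\mathbf y_\eta\big)=\psi\big(\mathbf y^*+\eta(Y(\mathbf k)-Y^\circ)\big)=\eta\,\lambda\big(Y(\mathbf k)-Y^\circ\big)+o(\eta).
$$

Fix a rational $\eta$ so small that this value has the sign of $\Sigma\mathbf k-\frac12$ on the whole grid, and that $\mathbf y_\eta$ lies in the convex hull of the $\gamma(\beta_i)$. These finitely many strict signs persist when $\mathbf y_\eta$ is replaced by a nearby convex combination $\sum_i\kappa_i\gamma(\beta_i)$ with positive rational coefficients.

Now set

$$
w_i(\mathbf k)=W\eta\,\omega_i(\mathbf k)\quad(i\le m_0),\qquad w_{m_0+i}(\mathbf k)=W(1-\eta)\kappa_i,\quad\theta_{m_0+i}(\mathbf k)=\beta_i\quad(i\le e).
$$

Here $W$ is one fixed integer for which all $w_i(\mathbf k)$ are integers that are at least $V$. Their sum is $W$ for every $\mathbf k$. Finally, set

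$$
\big(p_i(\mathbf k),q_i(\mathbf k)\big)=R^{(K+1)^i}\big(\theta_i(\mathbf k),1-\theta_i(\mathbf k)\big),
$$

where $R$ is a large multiple of the denominators of all $\theta_i(\mathbf k)$, so that these are also integers that are at least $V$. By (4) and (5), $\mathcal M$ accepts $a$ in the template for $\mathbf k$ exactly when $\Sigma\mathbf k\ge1$.

**Step 6: Conclusion.** At a grid point, each test polynomial has the value

$$
\sum_\alpha R^{\sum_i\alpha_i(K+1)^i}\,T_\alpha(w,\theta,1-\theta).
$$

The exponents are distinct because $\alpha_i\le K$. The coefficients range over a finite set that does not depend on $R$. For large $R$, the sign of $T$ is therefore the sign of its non-vanishing component of largest exponent, or zero if there is none. So tests $1,\dots,J$ determine the truth of $\varphi$ on the grid.

If $j$ is a counting test, changing $k_j$ only moves weight between the two indices that the test treats alike. If $j$ is a component test, changing $k_j$ only changes a pair $(p_i,q_i)$ that the test does not mention. In both cases, the outcome of test $j$ does not depend on $k_j$.

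Lemma 8 gives $\mathbf k$ and $\mathbf k'$ with equal outcomes, $\Sigma\mathbf k\ge1$ and $\Sigma\mathbf k'=0$. The formula $\varphi$ agrees on the two instances, but $\mathcal M$ accepts the first and rejects the second. ∎

### A.5 Corollary 5

**Item 1.** Every feature of such a GNN is a term, by induction on the layers. A piecewise polynomial function of a term $s$ is a finite sum of terms $[s\in I]\cdot T(s)$, for intervals $I$ and polynomials $T$. Sum aggregation is $\sum_y[P(x,y)]\,s(y)$. With $s_{\min}=-\max_y(-s(y))$, max aggregation is

$$
[\exists y\,P(x,y)]\cdot\max_y\big([P(x,y)]\,s(y)+[\neg P(x,y)]\,s_{\min}\big).
$$

Inverse edges and readout only change the guard $P(x,y)$. Theorem 4 now applies.

**Item 2.** By Theorem 4, $\rho_{\mathcal M}$ is equivalent to $\mathcal M$. It suffices to consider the root of a tree $D$. By the last sentence of Lemma 7, $\mathcal M$ makes the same decision on all templates over $D$ with large sizes. Equal sizes reproduce the states of $D$. Other large sizes balance every profile, and on that template $\rho_{\mathcal M}$ fires exactly when the modified rule fires on $D$.

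For the remaining items, note that a fresh constant can be given any rational mixture of given constants as its $P$-neighbours. We use a separate copy of the dataset for each neighbour, with one size throughout that copy. In both items, the "if" direction is immediate. For the converse, we may assume by Theorem 4 that $\rho_{\mathcal M}$ is sound, so no constant has $f<t<\hat f$.

**Item 3.** Suppose that acceptance is not the profile concept $\hat f\ge t$. Then some $a$ has $f(a)<t=\hat f(a)$. The profiles with flat type $\tau=\tau(a)$ lie in a product $\Pi_\tau$ of simplices, one for each $P$ with $\exists P.\top\in\tau$. The formula for $\hat f$ extends to all of $\Pi_\tau$.

Mix a small rational fraction $\eta>0$ of full constants into each non-empty neighbourhood of $a$, obtaining a constant $a'$. By continuity $f(a')<t$, so $\hat f(a')\le t$.

Let $\pi$ be the profile of $a$. Every $\pi'\in\Pi_\tau$ close to $\pi$ has the form $(1-\eta)\pi+\eta\pi''$ with $\pi''\in\Pi_\tau$. Since every $h^{\tau'}$ is at most $h^*$, we get $\hat f(\pi')\le\hat f(a')\le t$. Thus $t$ is a local maximum value of $\hat f$ on $\Pi_\tau$. There are only countably many such values, because each is the maximum over some member of a countable base of open sets.

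**Item 4.** We claim that every $a$ with $h^{\tau(a)}[L,o]>t$ is accepted. Suppose that some such $a$ is rejected. Then $a$ has a neighbour, since otherwise $h(a)=h^{\tau(a)}$.

Let $b$ be a constant with a single neighbour that satisfies no unary predicate. By the assumptions, $h(b)$ is strictly below $h^{\tau(b)}$ in every feature of layers $1,\dots,L$. Replace each mean over a non-empty neighbourhood of $a$ by

$$
\varepsilon h(b)+(1-\varepsilon)\big((1-\eta)m_P(a)+\eta h^*\big),
$$

and replace $\hat m_P(a)$ by the corresponding mixture of $h^{\tau(b)}$, $\hat m_P(a)$ and $h^*$. This gives continuous functions $f(\eta)$ and $\hat f(\eta)$ on $[0,1]$, which are realised by a constant when $\varepsilon$ and $\eta$ are rational.

For a small rational $\varepsilon>0$, we have $f(0)<t<f(1)$. Since $L\ge2$, the contribution of $b$ gives $f(\eta)<\hat f(\eta)$ for all $\eta$. A rational $\eta$ just below the least solution of $f(\eta)=t$ then has $f(\eta)<t<\hat f(\eta)$, a contradiction.

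By (2), constants with $h^{\tau(a)}[L,o]<t$ are rejected. Also, $h^\tau$ is non-decreasing in $\tau$ under inclusion. So $\mathcal M$ is equivalent to the flat rules whose bodies are the conjunctions of the types $\tau$ with $h^\tau[L,o]>t$. ∎

### A.6 Proposition 6

Call a set of rational vectors *semilinear* if it is a Boolean combination of rational linear inequalities, and call a map semilinear if its graph is. Such sets are effectively closed under projection, by Fourier–Motzkin elimination, and their emptiness is decidable.

Let $e(a)$ list $h(a)$, $\hat h(a)$, a one-hot encoding of $\tau(a)$, and the truth values of all concepts $C_{\ell,i}$ and $S_{\ell,i}\sqcap C_{\ell,i}$. Then $e(a)$ is a computable semilinear function of $\tau(a)$ and the means of $e$ over the sets $N_P(a)$. Indeed, $G$ is semilinear, and the means of the one-hot encodings give the profile. A concept $\forall P.C$ holds exactly when $N_P(a)$ is empty or the mean truth value of $C$ is $1$.

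Let $Y_n$ be the set of vectors $e(a)$ at roots of trees of height at most $n$. The set $Y_0$ is finite. The means available over a non-empty neighbourhood in a tree of height at most $n+1$ are exactly the rational convex combinations of $Y_n$, independently for each $P$.

Suppose that $Y_n$ is semilinear, and write it as a finite union of sets $Y^i$, each given by a conjunction of strict or non-strict linear inequalities. Following [1], $\mathbf y$ is a rational convex combination of $Y_n$ exactly when, for some non-empty index set $I$, there are rational vectors $\mathbf y_i$ and rationals $\kappa_i>0$ with

$$
\mathbf y=\sum_{i\in I}\mathbf y_i,\qquad\sum_{i\in I}\kappa_i=1,\qquad\mathbf y_i/\kappa_i\in Y^i.
$$

The last condition becomes linear after multiplying by $\kappa_i$. Hence every $Y_n$ is effectively semilinear.

By unravelling, $\rho_{\mathcal M}$ is unsound exactly when $Y_{L+2}$ contains a vector at which its body holds and $f<t$. This is decidable, and Theorem 4 completes the proof. ∎
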